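# Disentanglement with Spare Coordinates: Exact Identifiability Thresholds in Sparse Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lachapelle et al. (2023) proved that sparse task-specific predictors force a shared representation to be disentangled. Their theorem needs linear predictors, exactly as many learned coordinates as factors, and a rich family of task supports. We lift these three restrictions and determine exactly what is identified. With $m$ factors and $m+d$ learned coordinates, every optimal model recovers a set $A$ of factors if and only if, for each $j\in A$, no set of at most $d+1$ factors outside $A$ meets all the task supports containing $j$. The same criterion governs linear predictors and arbitrary continuous ones, with no differentiability or invertibility assumption on the encoder. Past this threshold, we give a sharp bound on the number of factors that can be lost. We also show that any increasing, strictly concave penalty on feature usage restores disentanglement at every width. For linear predictors, we prove a guarantee from polynomially many tasks.

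## 1. Introduction

A representation shared by many tasks is often expected to separate the factors of variation of the data, because each task should need only a few of them (Bengio et al., 2013). Lachapelle et al. (2023) turned this expectation into a theorem. If each task is a sparse linear function of $m$ factors and the tasks are diverse enough, then an $m$-dimensional representation that fits them equally sparsely consists of the factors, up to order and scale.

In practice, $m$ is unknown, networks are wide, and predictors are nonlinear. Fumero et al. (2023) and Park et al. (2026) both report that sparsity alone can fail once the representation has spare coordinates, and both add a second regularizer. This leaves open how many spare coordinates sparsity tolerates and which factors survive.

We answer these questions exactly. The answer depends only on the family of task supports, through a covering number familiar from group testing.

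### 1.1 Contributions

1. For every width and every family of supports, we characterize the sets of factors that all optimal models recover, for linear and for continuous predictors (Theorem 3.1). The main theorem of Lachapelle et al. is the sufficiency half for linear predictors, single factors and $d=0$. Our result also establishes the partial disentanglement that they conjectured.
2. Past the threshold, we bound the number of lost factors and show that the bound is attained (Theorem 3.5).
3. We show that strictly concave usage penalties identify the factors and their number at any width, without knowledge of the true sparsity levels (Theorem 3.6).
4. For linear predictors, we replace the infinite population of tasks by polynomially many (Theorem 3.7).

### 1.2 Background

Let $f:\mathcal X\to\mathbb R^m$ be a continuous ground-truth encoder on a subset $\mathcal X$ of a Euclidean space. Let $\hat f:\mathcal X\to\mathbb R^n$ be a continuous learned encoder, whose *width* is $n$. We treat a *linear setting* and a *nonlinear setting*, named after the task-specific predictors. The encoders may be nonlinear in both.

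**Notation.** We write $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. A set used as a subscript selects coordinates. We put $\mathcal Z=f(\mathcal X)$ and $\mathcal Z_A=f_A(\mathcal X)$. The standard basis of $\mathbb R^m$ is $(e_j)$, and $\mathbb R^S$ is identified with the span of $(e_j)_{j\in S}$.

**Definition 1.1 (Recovery).** Let $A\subseteq[m]$ be nonempty. The encoder $\hat f$ *recovers* $A$ if $\hat f_I=\Phi\circ f_A$ for some $I\subseteq[n]$ and some map $\Phi$ of the following kind.

- *Linear setting:* $|I|=|A|$, and $\Phi$ is linear and invertible.
- *Nonlinear setting:* $\Phi$ is continuous and locally injective on $\mathcal Z_A$. If $|A|=1$, we also require $|I|=1$.

Factor $j$ is *lost* if $\{j\}$ is not recovered. The encoder is *disentangled* if no factor is lost.

In the nonlinear setting each factor will range over an interval, so a recovered factor appears as a single coordinate up to a strictly monotone map. For $n=m$, these are the usual notions of disentanglement. For $n>m$, they say that $m$ of the coordinates form a disentangled representation.

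## 2. Spare Coordinates Can Undo Disentanglement

Suppose there are three factors and each task uses two of them. At width three, sparsity identifies all three. At width four, the representation
$$(z_2,\ z_3,\ z_1+z_2,\ z_1+z_3)$$
solves every task with two coordinates, yet it loses $z_1$. This is possible because every task that uses $z_1$ also uses $z_2$ or $z_3$.

To generalize the example, let $\mathcal S$ be a family of subsets of $[m]$ whose union is $[m]$.

**Definition 2.1 (Covering numbers).** For $j\in A\subseteq[m]$, let
$$\kappa(j,A)=\min\big\{|H| : H\subseteq[m]\setminus A,\ \ H\cap S\ne\emptyset\text{ for all }S\in\mathcal S\text{ with }j\in S\big\},$$
where $\min\emptyset=\infty$. Put $\kappa(A)=\min_{j\in A}\kappa(j,A)$, $\ \kappa_j=\kappa(\{j\})$ and $\kappa_*=\min_j\kappa_j$.

**Proposition 2.2.** *If $\kappa(A)\le d+1$, there are $j\in A$ and $L\in\mathbb R^{(m+d)\times m}$ such that:*

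1. *for each $S\in\mathcal S$, some $|S|$ rows of $L$ form a basis of $\mathbb R^S$;*
2. *every row of $L$ supported in $A$ vanishes at $j$.*

*Proof.* Take $j$ and $H$ attaining $\kappa(A)$. Use the rows $e_h$ for $h\ne j$ and $e_j+e_h$ for $h\in H$, and pad with zero rows. If $j\notin S$, take the basis $(e_h)_{h\in S}$. If $j\in S$, replace $e_j$ in that basis by $e_j+e_h$ for some $h\in H\cap S$. The second property holds because $H\cap A=\emptyset$. ∎

The next section shows that this is the only obstruction, even for a learner with arbitrary continuous encoders and predictors.

## 3. Sparse Multi-Task Learning at Arbitrary Width

### 3.1 Tasks, data and models

A task $t$ is drawn from a distribution $\mathbb P$. It has a support $S_t\subseteq[m]$, a predictor $g_t$ with values in $\mathbb R^k$, and an input distribution $p(x\mid t)$ that gives positive mass to every nonempty relatively open subset of $\mathcal X$. Labels follow a parametric family $p(y;\eta)$ with $\eta=g_t(f_{S_t}(x))$. Let
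$$\mathcal S=\{S:\mathbb P(S_t=S)>0\}.$$
We assume throughout that each factor belongs to some member of $\mathcal S$.

A *model* consists of a continuous encoder $\hat f$ and, for each task, a set $I_t\subseteq[n]$ and a predictor $\hat g_t$, chosen measurably in $t$. In the linear setting, $g_t$ and $\hat g_t$ are linear maps. In the nonlinear setting, they are arbitrary continuous maps on $\mathcal Z_{S_t}$ and $\hat f_{I_t}(\mathcal X)$, respectively. The *risk* of a model is its excess negative log-likelihood,
$$\mathcal R=\mathbb E_t\,\mathbb E_{p(x\mid t)}\,\mathrm{KL}\Big(p\big(y;g_t(f_{S_t}(x))\big)\,\Big\|\,p\big(y;\hat g_t(\hat f_{I_t}(x))\big)\Big).$$

### 3.2 Main identifiability result

The assumptions are stated in Section 3.3, and the proofs are in Appendix A.

**Theorem 3.1 (Exact threshold).** *In either setting, suppose Assumptions 3.2–3.4 hold. Let $d\ge0$, and consider the problem*
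$$\min_{\text{models of width }m+d}\ \mathcal R\qquad\text{s.t.}\qquad \mathbb E|I_t|\le\mathbb E|S_t|.\tag{1}$$
*For each nonempty $A\subseteq[m]$,*
$$\text{every minimizer recovers }A\quad\Longleftrightarrow\quad\kappa(A)\ge d+2.$$
*In particular, every minimizer is disentangled if and only if $\kappa_*\ge d+2$. The same equivalences hold under the per-task constraint $|I_t|\le|S_t|$.*

The condition $\kappa_*\ge d+2$ says that, for any factor and any $d+1$ or fewer others, some task uses the first and none of the others. In the language of group testing, the incidence matrix of $\mathcal S$ is $(d+1)$-*disjunct* (Kautz & Singleton, 1964).

**Relation to the theorem of Lachapelle et al.** Their support assumption is that $\bigcup_{S\in\mathcal S:\,j\notin S}S=[m]\setminus\{j\}$ for all $j$, which is equivalent to $\kappa_*\ge2$. Minimizers of their bi-level problem have zero risk and satisfy the per-task constraint. Their Theorem 3.1 therefore follows from ours with $d=0$, and their support assumption is necessary.

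Restricting the class of encoders changes little. Sufficiency holds for any class containing a feasible model of zero risk, and necessity uses only encoders of the form $Lf$.

**Partial disentanglement.** The inequality $\kappa(A)\ge2$ means that $\bigcap_{S\in\mathcal S:\,j\in S}S\subseteq A$ for all $j\in A$. At width $m$, the sets that are always recovered are thus exactly the unions of intersections of supports. This proves a precise form of the conjecture in Section 3.3 of Lachapelle et al. (For linear predictors at width $m$, the sufficiency half can also be extracted from their proof.) As the width grows, intersections drop out at the widths given by $\kappa$. Only unions of supports survive at every width.

**Finding the right coordinates.** Suppose $\kappa_*\ge d+2$. Starting from a minimizer, delete coordinates in any order, as long as the remaining ones admit a feasible model of zero risk. The width cannot fall below $m$, by Lemma A.5. By Theorem 3.1, every stage contains a copy of each factor, and these $m$ copies suffice on their own. The procedure therefore ends with exactly the $m$ factors.

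**Local injectivity cannot be made global.** Let $\mathcal Z=\mathbb R^4$, $\mathcal S=\{\{1,2,3\},\{1,2,4\}\}$ and $A=\{1,2\}$, so that $\kappa(A)=2$. Consider the encoder
$$(e^{z_1}\cos z_2,\ e^{z_1}\sin z_2,\ z_2+\tanh z_3,\ z_2+\tanh z_4).$$
The first two coordinates together with either of the others give a homeomorphic image of the corresponding $z_S$, so this encoder is optimal in the nonlinear setting. Its coordinates that depend only on $z_A$ determine $z_2$ only modulo $2\pi$.

### 3.3 Assumptions of Theorem 3.1

In the linear setting, the following are Assumptions 3.2, 3.3 and 3.5 of Lachapelle et al.

**Assumption 3.2 (Identifiable likelihood).** If $\mathrm{KL}(p(y;\eta)\,\|\,p(y;\eta'))=0$, then $\eta=\eta'$.

**Assumption 3.3 (Variability of the factors).** In the linear setting, the functions $f_1,\dots,f_m$ are linearly independent. In the nonlinear setting:

- $\mathcal Z$ is open and convex;
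- the fibres $f^{-1}(z)$ are connected;
- through each $x\in\mathcal X$ there is a *local section*, meaning a continuous map $\sigma$ from a neighbourhood of $f(x)$ into $\mathcal X$ with $f\circ\sigma=\mathrm{id}$ and $\sigma(f(x))=x$.

The last two conditions hold whenever observations are a homeomorphic image of pairs $(z,\nu)\in\mathcal Z\times\mathcal N$, with $\mathcal N$ a connected space of nuisance variables. The factors may be statistically dependent, and $\mathcal Z$ need not be a product set.

**Assumption 3.4 (Variability within a support).** For each $S\in\mathcal S$ and any two distinct points $u,u'$ of $\mathbb R^S$ (linear setting) or of $\mathcal Z_S$ (nonlinear setting),
$$\mathbb P\big(g_t(u)=g_t(u')\mid S_t=S\big)=0.$$

Individual predictors need not be injective. For example, the assumption holds for a $\tanh$ network whose weights have a density, because $g_t(u)-g_t(u')$ is a nonzero analytic function of the weights.

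### 3.4 Past the threshold

When the covering numbers are large, each further lost factor costs many more coordinates.

**Theorem 3.5 (The cost of losing factors).** *Under the assumptions of Theorem 3.1, suppose a minimizer of (1) loses the distinct factors $j_1,\dots,j_\ell$. Then*
$$d\ \ge\ \sum_{r=1}^{\ell}(\kappa_{j_r}-r)_+.\tag{2}$$
*In particular, at most $2d/\kappa_*$ factors are lost if $d<\kappa_*(\kappa_*-1)/2$.*

*The bound is attained. If $\mathcal S$ consists of all subsets of size $s\ge3$, and $1\le\ell\le\min(m-s,m/2)$, then the smallest width at which a minimizer can lose $\ell$ factors is*
$$m+\ell(m-s+1)-\ell(\ell+1)/2.$$

For example, with $m=100$ and all supports of size $10$, every minimizer of width $1000$ retains at least $90$ factors, and some minimizer retains exactly $90$.

### 3.5 A penalty that works at every width

Let $u_i=\mathbb P(i\in I_t)$ and $p_j=\mathbb P(j\in S_t)$ be the learned and true usage frequencies. The sparsity measure in (1) is $\sum_iu_i$. Any strict concavity in this measure removes the threshold.

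In the nonlinear setting, call a model *regular* if $\hat f\circ\sigma$ is $C^1$ on some nonempty open set, for some local section $\sigma$. The ground truth is regular. In the linear setting, call every model regular.

**Theorem 3.6 (Concave usage penalties).** *Suppose Assumptions 3.2–3.4 hold. Let $\psi:[0,1]\to\mathbb R$ be increasing and strictly concave, with $\psi(0)=0$. Every regular model of zero risk, of any width and with no sparsity constraint, satisfies*
$$\sum_i\psi(u_i)\ \ge\ \sum_j\psi(p_j).$$
*If equality holds, then exactly $m$ coordinates have $u_i>0$, and they form a minimizer of (1) with $d=0$. In particular, they are disentangled if $\kappa_*\ge2$.*

The ground truth attains equality. Hence minimizing $\sum_i\sqrt{u_i}$ over regular models of zero risk disentangles under the original support assumption, given only an upper bound on $m$. Theorem 3.1 shows that strict concavity cannot be weakened to concavity.

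### 3.6 Finitely many tasks

With finitely many tasks, a wide encoder can devote coordinates to individual tasks. The next result limits what this can achieve.

**Theorem 3.7 (Finitely many tasks).** *In the linear setting, suppose Assumptions 3.2 and 3.3 hold. Fix supports $S_1,\dots,S_T$ of size at most $s$, and let the coefficients of $g_1,\dots,g_T$ have a joint density. Suppose that, for each $j$ and each $H\subseteq[m]\setminus\{j\}$ with $|H|\le d+1$,*
$$\#\{t: j\in S_t,\ S_t\cap H=\emptyset\}>s(s+d).\tag{3}$$
*Then, almost surely, every model of width $m+d$ that has zero risk on these tasks and satisfies $|I_t|\le|S_t|$ for all $t$ is disentangled.*

*If the supports are independent uniform subsets of size $s$ and $s(d+1)\le m/2$, then (3) holds with probability at least $1-\delta$ whenever*
$$T\ \ge\ 4m(s+d)+\frac{16m}{s}\Big((d+2)\log m+\log\frac1\delta\Big).$$

## 4. Related Work

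**Disentanglement from task sparsity.** Our framework is that of Lachapelle et al. (2023), who listed nonlinear predictors as future work. Fumero et al. (2023) consider nonlinear labels, with independent factors and a diffeomorphic mixing function. They handle an unknown number of factors through an additional minimality principle, implemented by an entropy penalty. The idea of rewarding feature sharing in Section 3.5 is theirs. Park et al. (2026) prove identifiability from nonlinear sparse tasks for binary factors whose number is known, so their result and ours concern different latent spaces. These works give sufficient conditions and do not determine how much width sparsity tolerates.

**Partial identifiability.** Lachapelle & Lacoste-Julien (2022) obtain partial disentanglement from mechanism sparsity. Yao et al. (2024) identify intersections of blocks of factors from multiple views. Zheng et al. (2026a,b) identify sets of factors, including task-relevant ones, through sparsity in nonlinear generative models. The role of intersections at $d=0$ parallels these results. Theorem 3.1 gives the exact width at which each intersection ceases to be identified.

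**Dictionary learning.** Our linear setting is a dictionary learning problem in which tasks play the role of samples. The passage from sparse codes to spanned subspaces is classical (Aharon et al., 2006; Hillar & Sommer, 2015). Parameter counting for generic data appears in Sitharam et al. (2014), and Cohen & Gillis (2019) give polynomial sample bounds when the number of atoms is known. Sulam et al. (2022) study recovery and pruning with extra atoms, and Peng et al. (2026) study uniqueness and recovery with too few.

The closest result is that of Garfinkle & Hillar (2019). They assume supports of size $s$, with $\kappa_*\ge2$ and each factor in exactly $r$ supports. From more than $(s-1)\binom{m+d}{s}$ samples per support, they recover $m-(r-1)d$ atoms at width $m+d$. For $s\ge2$ and $d\ge1$ this never guarantees all atoms, and they ask for necessary conditions on the supports. For linearly independent atoms, Theorem 3.1 gives a necessary and sufficient one. Our sufficiency statement also holds under their weaker independence hypothesis (Remark A.6). Their theorem covers approximate fits, which we do not treat.

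## 5. Conclusion

One covering number determines what task sparsity identifies at every width, for linear and continuous predictors alike. It also limits the number of factors lost past the threshold, and a strictly concave usage penalty removes the threshold altogether. Our results concern exact minimizers of population risks, with sparsity measured by counting coordinates. We do not analyze convex relaxations or finite samples within a task, and we do not claim that the task count in Theorem 3.7 is optimal.

## A. Proofs of Section 3

We use Hall's marriage theorem, Brouwer's fixed point theorem, and invariance of domain. The last states that a continuous injection from an open subset of $\mathbb R^p$ into $\mathbb R^p$ is an open map. It implies that no nonempty open subset of $\mathbb R^p$ injects continuously into $\mathbb R^q$ for $q<p$.

### A.1 Technical lemmas

**Lemma A.1 (Pivot coordinates).** *Let $\mathcal C\subseteq\mathbb R^n$ lie in a translate of a subspace $K$. Let $R\subseteq[n]$ satisfy $c_R\ne0$ for all $c\in\mathcal C$, and put $K|_R=\{c_R:c\in K\}$. Then there is $R'\subseteq R$ with $|R'|\le1+\dim K|_R$ such that $c_{R'}\ne0$ for all $c\in\mathcal C$.*

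*Proof.* The vectors $c_R$ span a space of dimension $q\le1+\dim K|_R$. A matrix whose rows form a basis of this space has $q$ linearly independent columns. Restriction to those $q$ coordinates is injective on the space. ∎

**Lemma A.2 (Generic bases).** *Let $|I|=|S|$, and let sets $N_i\subseteq S$, $i\in I$, satisfy Hall's condition: $|\bigcup_{i\in C}N_i|\ge|C|$ for all $C\subseteq I$. Let $a_i$ have support $N_i$, and let the nonzero entries of all these vectors be algebraically independent over $\mathbb Q$. Then $(a_i)_{i\in I}$ is a basis of $\mathbb R^S$. Moreover, if $e_j=\sum_{i\in C}c_ia_i$ with $C\subseteq I$ and all $c_i\ne0$, then $B=\bigcup_{i\in C}N_i$ contains $j$ and $|B|=|C|$.*

*Proof.* By Hall's theorem, the determinant is a nonzero integer polynomial in the nonzero entries, so it does not vanish. Clearly $j\in B$ and $|B|\ge|C|$.

Let $P$ be the total number of nonzero entries of the vectors $a_i$, $i\in C$. For each $h\in B\setminus\{j\}$, the equation $\sum_{i\in C}c_i(a_i)_h=0$ expresses one nonzero entry in position $h$ through the other entries in that position and the ratios of the $c_i$. These ratios are generated by $|C|-1$ numbers. All $P$ entries therefore lie in a field generated by $P-(|B|-1)+(|C|-1)$ numbers. Algebraic independence gives $|B|\le|C|$. ∎

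**Lemma A.3 (Triangular injections).** *Let $\Omega\subseteq\mathbb R^b\times\mathbb R^r$ be open. Suppose that $(u,v)\mapsto(\Psi(u),\Gamma(u,v))\in\mathbb R^b\times\mathbb R^r$ is continuous and injective on $\Omega$. Then $\Psi$ is locally injective on the projection of $\Omega$ to $\mathbb R^b$.*

*Proof.* The case $r=0$ is immediate. Otherwise, fix $(u_0,v_0)\in\Omega$ and work in a product neighbourhood of this point. The map $\gamma=\Gamma(u_0,\cdot)$ is injective, so it is a homeomorphism onto an open set. This set contains a closed ball $D$ of radius $\varepsilon>0$ centred at $y_0=\gamma(v_0)$.

By compactness, for all $u$ near $u_0$ we have $\|\Gamma(u,\gamma^{-1}(y))-y\|\le\varepsilon$ on $D$. The map
$$y\mapsto y_0+y-\Gamma(u,\gamma^{-1}(y))$$
then sends $D$ into itself. A fixed point yields $v(u)$ with $\Gamma(u,v(u))=y_0$. If two such points satisfy $\Psi(u)=\Psi(u')$, then $(u,v(u))$ and $(u',v(u'))$ have the same image, so $u=u'$. ∎

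### A.2 Reduction to linear algebra

In this subsection, Assumptions 3.2–3.4 are in force. Call a pair $(S,I)$ *active* if $\mathbb P(S_t=S,\,I_t=I)>0$. Every $S\in\mathcal S$ occurs in an active pair. Call a coordinate $i$ *used* if $i\in I$ for some active pair.

**Lemma A.4.** *In a model of zero risk, each active pair $(S,I)$ satisfies $|I|\ge|S|$. In the linear setting, $\operatorname{span}f_S\subseteq\operatorname{span}\hat f_I$ as spaces of functions on $\mathcal X$. In the nonlinear setting,*
$$\hat f_I(x)=\hat f_I(x')\ \Longrightarrow\ f_S(x)=f_S(x').\tag{4}$$

*Proof.* By Assumption 3.2, continuity, and the full support of the inputs, almost every task satisfies
$$g_t\circ f_{S_t}=\hat g_t\circ\hat f_{I_t}\quad\text{on all of }\mathcal X.\tag{5}$$

*Linear setting.* If the inclusion fails, some linear functional $\lambda$ vanishes on $\operatorname{span}\hat f_I$ while $u=(\lambda(f_j))_{j\in S}\ne0$. Applying $\lambda$ to each component of (5) gives $g_t(u)=0=g_t(0)$ for almost every task with $(S_t,I_t)=(S,I)$. This contradicts Assumption 3.4. Comparing dimensions gives $|I|\ge|S|$.

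*Nonlinear setting.* If $\hat f_I(x)=\hat f_I(x')$, then (5) gives $g_t(f_S(x))=g_t(f_S(x'))$ with positive probability given $S_t=S$. Assumption 3.4 yields (4). Now take a local section $\sigma$ through a point $x$, put $z=f(x)$, and define
$$\varphi(u)=\hat f_I\big(\sigma(u,z_{[m]\setminus S})\big)\quad\text{for }u\text{ near }z_S.\tag{6}$$
This map is continuous, and it is injective by (4). Hence $|I|\ge|S|$. ∎

The next lemma attaches a configuration of vectors to every optimal model. In the nonlinear setting there are no derivatives from which to obtain these vectors. We build them from the pattern of dependence of the learned coordinates on the factors.

**Lemma A.5 (Reduction).** *Consider a model of width $n$ with zero risk and $\mathbb E|I_t|\le\mathbb E|S_t|$. There are $a_1,\dots,a_n\in\mathbb R^m$, equal to zero at unused coordinates, with the following properties.*

1. *For each active pair $(S,I)$, the family $(a_i)_{i\in I}$ is a basis of $\mathbb R^S$. In particular, the $a_i$ span $\mathbb R^m$.*
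2. *Let $A\ne\emptyset$. Suppose that for each $j\in A$ there is an active pair $(S,I)$ with $j\in S$ such that the expansion of $e_j$ in $(a_i)_{i\in I}$ involves only vectors supported in $A$. Then $A$ is recovered.*

*Proof.* Lemma A.4 and the constraint force $|I|=|S|$ for every active pair. We may ignore the pair $(\emptyset,\emptyset)$.

*Linear setting.* For each active pair, $\hat f_I$ is a basis of $\operatorname{span}f_S$. For used $i$, define $a_i$ by $\hat f_i=a_i\cdot f$. Property 1 follows. Under the hypothesis of property 2, the vectors supported in $A$ span $\mathbb R^A$. A basis chosen among them recovers $A$.

*Nonlinear setting.* We proceed in three steps.

**Step 1: each used coordinate depends only on the factors common to its tasks.** Fix an active pair $(S,I)$ and a point $x$. Since $|I|=|S|$, the image of the map $\varphi$ in (6) is an open set containing $\hat f_I(x)$. For $x'$ near $x$, we therefore have $\hat f_I(x')=\varphi(u)$ for some $u$, and (4) forces $u=f_S(x')$. Thus
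$$\hat f_I=\varphi\circ f_S\quad\text{near }x.\tag{7}$$
In particular, $\hat f_I$ is locally constant on each fibre of $f$, and hence constant on it. So $\hat f_i=F_i\circ f$ for each used $i$, for some $F_i:\mathcal Z\to\mathbb R$. Composing (7) with $\sigma$ shows that $F_I$ is continuous and depends locally only on $z_S$.

For used $i$, define
$$N_i=\bigcap\{S:(S,I)\text{ is active for some }I\ni i\}.$$
On a small box around any point of $\mathcal Z$, the function $F_i$ is independent of each coordinate outside $N_i$. It is therefore locally constant on every slice of $\mathcal Z$ on which $z_{N_i}$ is fixed. These slices are convex, so $F_i$ is globally a continuous function of $z_{N_i}$. Consequently, for each active pair, $F_I$ is a continuous function on the open set $\mathcal Z_S$. It is injective there by (4).

**Step 2: the sets $N_i$ satisfy Hall's condition.** Let $(S,I)$ be active, $C\subseteq I$, and $N=\bigcup_{i\in C}N_i\subseteq S$. Fix $z_N$ and let $z_{S\setminus N}$ vary in a small box. Then $F_C$ is constant, so $F_{I\setminus C}$ is injective. Hence $|S|-|C|\ge|S|-|N|$, that is, $|N|\ge|C|$.

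For used $i$, choose $a_i$ with support $N_i$, taking all the nonzero entries algebraically independent. Lemma A.2 gives property 1.

**Step 3: return to the encoder.** Assume the hypothesis of property 2, and fix $j\in A$ with its active pair $(S,I)$. Let $C_j\subseteq I$ index the vectors appearing in the expansion of $e_j$, and put $B_j=\bigcup_{i\in C_j}N_i$. Then $j\in B_j\subseteq A$, and $|B_j|=|C_j|$ by Lemma A.2.

Since $F_{C_j}$ depends only on $z_{B_j}$, Lemma A.3 applies to $F_I=(F_{C_j},F_{I\setminus C_j})$ on $\mathcal Z_S$. It shows that $F_{C_j}$ is a locally injective function of $z_{B_j}$. The sets $B_j$ cover $A$, so the coordinates in $\bigcup_{j\in A}C_j$ form a continuous, locally injective function of $z_A$. If $A=\{j\}$, then $|C_j|=|B_j|=1$, as required. ∎

**Remark A.6.** In the linear setting, Lemmas A.4 and A.5 need only that $f_{S\cup S'}$ be linearly independent for all $S,S'\in\mathcal S$. This already makes the expansions of $\hat f_i$ obtained from any two active pairs agree, so $a_i$ is well defined. The sufficiency half of Theorem 3.1 and inequality (2) therefore hold under this weaker hypothesis.

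### A.3 Proof of Theorem 3.1

The ground truth, padded with zeros, has zero risk and satisfies both constraints. Under either constraint, the minimizers are thus exactly the feasible models of zero risk, and Lemma A.5 applies to them.

**Sufficiency.** Suppose a minimizer does not recover $A$. Take the vectors of Lemma A.5 and put
$$K=\Big\{c\in\mathbb R^{m+d}:\sum_ic_ia_i=0\Big\},\qquad R=\{i:\operatorname{supp}a_i\not\subseteq A\}.$$
The $a_i$ span $\mathbb R^m$, so $\dim K=d$.

The hypothesis of property 2 must fail at some $j\in A$. For each active pair with $j\in S$, let $c^{S,I}\in\mathbb R^{m+d}$ be the coefficient vector of $e_j$ in the basis $(a_i)_{i\in I}$, extended by zeros. All these vectors are nonzero on $R$, and they lie in one translate of $K$. By Lemma A.1, they are all nonzero on some $R'\subseteq R$ with $|R'|\le d+1$.

For each $i\in R'$, choose $h_i\in\operatorname{supp}a_i\setminus A$. Let $S\in\mathcal S$ contain $j$, and let $(S,I)$ be active. Some $i\in R'$ has $c^{S,I}_i\ne0$. Then $i\in I$, so $h_i\in\operatorname{supp}a_i\subseteq S$. The set $\{h_i:i\in R'\}$ therefore meets every support containing $j$, and $\kappa(A)\le d+1$.

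**Necessity.** Suppose $\kappa(A)\le d+1$. Take $j$ and $L$ from Proposition 2.2, and set $\hat f=Lf$. For each $S\in\mathcal S$ there are $I$ with $|I|=|S|$ and an invertible matrix $M_S$ such that $\hat f_I=M_Sf_S$. The predictors $g_t\circ M_{S_t}^{-1}$ give a minimizer under either constraint. (On the null set of tasks with $S_t\notin\mathcal S$, take $I_t=\emptyset$.)

By Assumption 3.3, a coordinate of $Lf$ can appear in a recovery of $A$ only if its row is supported in $A$. All such rows vanish at $j$. They can therefore form neither an invertible linear map nor a locally injective map of $z_A$. ∎

### A.4 Proof of Theorem 3.5

**The inequality.** Keep $a_i$ and $K$ as above. If $j$ is lost, then no $a_i$ has support $\{j\}$. Indeed, such a vector would belong to an active basis, and Lemma A.5 would show that $j$ is recovered.

For $0\le r\le\ell$, let $Q_r$ index the vectors that vanish at $j_1,\dots,j_r$, and let $K_r$ consist of the elements of $K$ supported in $Q_r$. Fix $r\ge1$, and put $R=Q_{r-1}\setminus Q_r$. The restriction map from $K_{r-1}$ to the coordinates in $R$ has kernel $K_r$, so
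$$\delta_r:=\dim K_{r-1}-\dim K_r=\dim K_{r-1}|_R.$$

Consider the active pairs whose support contains $j_r$ and avoids $j_1,\dots,j_{r-1}$. The corresponding coefficient vectors of $e_{j_r}$ are supported in $Q_{r-1}$, so they lie in one translate of $K_{r-1}$. Each is nonzero on $R$, because the vectors indexed by $Q_r$ vanish at $j_r$. Lemma A.1 gives $R'\subseteq R$, of size at most $1+\delta_r$, on which they are all nonzero.

For each $i\in R'$, choose an element of $\operatorname{supp}a_i$ other than $j_r$. Together with $j_1,\dots,j_{r-1}$, these elements meet every support containing $j_r$. Hence $\kappa_{j_r}\le r+\delta_r$. Since $\delta_r\ge0$ and $\sum_r\delta_r\le\dim K=d$, inequality (2) follows.

If $\ell\ge1$ and $d<\kappa_*(\kappa_*-1)/2$, then (2) forces $\ell<\kappa_*-1$. It then gives $d\ge\ell\big(\kappa_*-(\ell+1)/2\big)\ge\ell\kappa_*/2$.

**Sharpness.** For the family of all subsets of size $s$, we have $\kappa_j=m-s+1$, so (2) gives the stated lower bound on the width.

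For the matching construction, put $q=m-s$, fix $J\subseteq[m]$ of size $\ell$, and let $G=[m]\setminus J$. Choose distinct sets $H_j\subseteq G$, $j\in J$, of size $q+2-\ell$. This is possible because there are $\binom{m-\ell}{s-2}\ge m-\ell\ge\ell$ such sets. Let $L$ have the rows
$$e_h\ \ (h\in G),\qquad e_j+e_h\ \ (j\in J,\ h\in H_j),\qquad e_j+e_{j'}\ \ (j<j'\text{ in }J).$$
Their number is
$$m-\ell+\ell(q+2-\ell)+\binom\ell2=m+\ell(q+1)-\frac{\ell(\ell+1)}2.$$

We check that, whenever $|S|=s$, the rows supported in $S$ span $\mathbb R^S$. They include $e_h$ for $h\in S\cap G$, so only the elements of $S\cap J$ need attention.

- If $S\cap J=\{j\}$, then $S$ omits $q+1-\ell$ elements of $G$. It therefore meets $H_j$, which yields $e_j$.
- If $S\cap J=\{j,j'\}$, then $S$ omits $q+2-\ell$ elements of $G$. It therefore meets the larger set $H_j\cup H_{j'}$. This yields one of $e_j,e_{j'}$, and the row $e_j+e_{j'}$ yields the other.
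- If $|S\cap J|\ge3$, the pairwise sums already span $\mathbb R^{S\cap J}$.

As in the proof of necessity, $Lf$ is the encoder of a minimizer. It loses exactly the factors in $J$. ∎

### A.5 Proof of Theorem 3.6

Discard the unused coordinates, and order the others so that $u_1\ge\dots\ge u_n>0$. We first find $a_1,\dots,a_n\in\mathbb R^m$ such that
$$\mathbb R^S\subseteq\operatorname{span}(a_i)_{i\in I}\quad\text{for every active pair }(S,I).\tag{8}$$

In the linear setting, fix a linear projection from $\operatorname{span}(f,\hat f)$ onto $\operatorname{span}f$. Let $a_i$ be the coefficient vector of the projection of $\hat f_i$. Lemma A.4 gives (8).

In the nonlinear setting, let $F=\hat f\circ\sigma$ on an open set where this map is $C^1$. After shrinking the set finitely many times, every $F_I$ has constant rank on it. Fix a point $z$ there, and put $a_i=\nabla F_i(z)$. By the constant rank theorem, the level set of $F_I$ through $z$ is locally a manifold with tangent space $\ker DF_I(z)$. If $(S,I)$ is active and $j\in S$, then (4) shows that the $j$-th coordinate is constant on this manifold. Thus $e_j$ is orthogonal to $\ker DF_I(z)$, which gives (8).

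In particular, $n\ge m$. Order the factors so that $p_1\ge\dots\ge p_m>0$, and put $p_i=0$ for $m<i\le n$. Fix $0\le r<n$, and let $U=\operatorname{span}(a_1,\dots,a_r)$. Choose $J\subseteq[m]$ with $|J|=\dim U\le r$ such that restriction to $J$ is injective on $U$.

For an active pair, $\mathbb R^{S\setminus J}\cap U=\{0\}$. Reading (8) modulo $U$ therefore gives $|I\setminus[r]|\ge|S\setminus J|$. The set $J$ does not depend on the pair, so taking expectations yields
$$\sum_{i>r}u_i\ \ge\ \sum_{j\in[m]\setminus J}p_j\ \ge\ \sum_{i>r}p_i.\tag{9}$$

We finish with the classical summation by parts for weak majorization. Let $\beta_i$ be the left derivative of $\psi$ at $u_i$, and put $\beta_0=0$. Then $0\le\beta_1\le\dots\le\beta_n<\infty$. By concavity and (9),
$$\sum_i\big(\psi(p_i)-\psi(u_i)\big)\le\sum_i\beta_i(p_i-u_i)=\sum_{r=0}^{n-1}(\beta_{r+1}-\beta_r)\sum_{i>r}(p_i-u_i)\le0.$$
By strict concavity, the first inequality is strict unless $p_i=u_i$ for all $i$. In that case $n=m$ and $\mathbb E|I_t|=\mathbb E|S_t|$. The model is then a minimizer of (1) with $d=0$, and Theorem 3.1 applies. ∎

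### A.6 Proof of Theorem 3.7

Let $w_t\in\mathbb R^{S_t}$ be the first row of the matrix of $g_t$. Almost surely, the numbers $w_{t,j}$ with $j\in S_t$ are algebraically independent over $\mathbb Q$. We work on this event, which does not depend on the model.

By (3), each factor lies in more than $s$ of the sets $S_t$, and each of these sets has at most $s$ elements. Hall's theorem matches the factors to distinct tasks containing them. The determinant of the matched vectors $w_t$ is a nonzero integer polynomial in their entries, so the $w_t$ span $\mathbb R^m$.

Consider a model as in the statement. Identity (5) holds for every task, so $\operatorname{span}f\subseteq\operatorname{span}\hat f$. Extend $f_1,\dots,f_m$ to a basis of $\operatorname{span}\hat f$, of size $M$. In this basis $f_j$ becomes $e_j$, and $\hat f_i$ becomes a vector $a_i\in\mathbb R^M$. The linear relations among the $a_i$ form a space of dimension $m+d-M\le d$. Moreover,
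$$w_t\in U_t:=\operatorname{span}(a_i)_{i\in I_t}.$$

Call task $t$ *exceptional* if $\mathbb R^{S_t}\not\subseteq U_t$. For every other task, $(a_i)_{i\in I_t}$ is a basis of $\mathbb R^{S_t}$. Let $E$ be the number of exceptional tasks, and suppose that exactly $\ell\ge1$ factors are lost. We derive contradictory bounds on $E$.

**Lower bound.** Let $j$ be lost. Apply Lemma A.1 to the expansions of $e_j$ given by the non-exceptional tasks containing $j$, with $R=\{i:a_i\in\mathbb R^m\setminus\mathbb Re_j\}$. As in Section A.3, we obtain $H\subseteq[m]\setminus\{j\}$, of size at most $d+1$, that meets the supports of all these tasks.

By (3), more than $s(s+d)$ exceptional tasks contain $j$. Each task contains at most $\min(s,\ell)$ lost factors, so
$$E>\frac{\ell\,s(s+d)}{\min(s,\ell)}=\max(s,\ell)\,(s+d)\ge s(\ell+d).$$

**Upper bound.** For each exceptional $t$, choose $j_t\in S_t$ with $e_{j_t}\notin U_t$. The spaces $U_t+\mathbb Re_{j_t}$ have dimension at most $s+1$. The linear maps $\pi:\mathbb R^M\to\mathbb R^{s+1}$ that are injective on each of them form a dense open set, so we may choose such a $\pi$ with rational entries.

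Rescale each nonzero $\pi a_i$ so that one of its entries equals $1$, and let $\mathbb F$ be the field generated by all the resulting entries. At least $m-\ell$ of the $a_i$ are multiples of coordinate vectors, and these contribute only rational numbers. Each of the remaining vectors, of which there are at most $\ell+d$, contributes at most $s$ generators. Hence $\mathbb F$ has transcendence degree at most $s(\ell+d)$ over $\mathbb Q$.

For exceptional $t$, the space $\pi U_t$ is spanned by vectors over $\mathbb F$ and does not contain the rational vector $\pi e_{j_t}$. There is therefore $\lambda_t\in\mathbb F^{s+1}$ orthogonal to $\pi U_t$ with $\lambda_t\cdot\pi e_{j_t}\ne0$. Since $w_t\in U_t$,
$$\sum_{j\in S_t}(\lambda_t\cdot\pi e_j)\,w_{t,j}=0.$$
This expresses $w_{t,j_t}$ over $\mathbb F$ through the other entries of $w_t$. Put $P=\sum_t|S_t|$. All $P$ algebraically independent numbers $w_{t,j}$ thus lie in a field generated over $\mathbb F$ by $P-E$ of them. It follows that $E\le s(\ell+d)$, contradicting the lower bound. No factor is lost.

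**Random supports.** It suffices to check (3) for $|H|=d+1$. For fixed $j$ and $H$, a uniform support contains $j$ and avoids $H$ with probability at least
$$\frac sm\Big(1-\frac{(d+1)(s-1)}{m-1}\Big)\ge\frac s{2m}.$$
The count in (3) is therefore binomial with mean $\mu\ge Ts/(2m)$. The hypothesis on $T$ gives $\mu/2\ge s(s+d)$ and $e^{-\mu/8}\le\delta m^{-(d+2)}$. By the Chernoff bound, the count is at most $\mu/2$ with probability at most $e^{-\mu/8}$. A union bound over the at most $m^{d+2}$ pairs $(j,H)$ completes the proof. ∎
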